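\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\tr}{{\rm T}}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Projected kernel interpolation beyond the saturation order\\ by normal shifts and spiral embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

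\begin{abstract}
A map between compact embedded manifolds can be learned by kernel interpolation in the ambient space of the target, followed by the closest point projection. The result still interpolates if the data are first shifted in normal directions, and we ask what this freedom is worth. For a restricted Mat\'ern kernel with native space $H^\sigma$, $\sigma>1$, linear approximation saturates at order $2\sigma$. For every odd $k$ we give an explicit one-parameter family of isometric embeddings of the target into a larger space, which tends to the given embedding in $C^2$. Once the parameter exceeds a threshold depending on the map, every $C^\infty$ map with nowhere vanishing differential is interpolated from quasi-uniform samples with $L_2$-order $2\sigma+k$. The kernel is unchanged, and the shifts are computed from the data by a convex program. An inverse theorem bounds the possible gain by an order of contact. For such maps into round spheres the gain in the uniform norm is at most one, and this is attained on an open set of circle maps.
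\end{abstract}

\section{Introduction}

Positive definite kernels are a standard tool for recovering a function from its values on a scattered set $X=\{x_1,\dots,x_N\}$. Fischer and Wendland \cite{FW} recently applied them to maps $f:\cM\to\cN$ between compact submanifolds $\cM\subseteq\R^d$ and $\cN\subseteq\R^\ell$. They interpolate the vectors $f(x_j)\in\R^\ell$ with a kernel whose native space is $H^\sigma(\cM)$ and then apply the closest point projection $\cP_\cN$. What is known about the order of such a method, in terms of the fill distance $h$, falls into three groups.
\begin{enumerate}
\item The projection preserves the order of the underlying linear method \cite{GL,GHSS,HL}. For restricted kernels, \cite[Theorem 4.7]{FW} gives the $L_2$-order $\sigma$.
\item For smoother functions, the order of the linear method doubles to $2\sigma$. This goes back to Schaback \cite{Schaback}. For restricted kernels see \cite{FuWr} and the recent paper \cite{HRW}.
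\item The doubled order is the saturation order of the linear trial spaces. Wenzel \cite{Wenzel} proved this for Sobolev kernels on Euclidean domains.
\end{enumerate}
These results suggest that the kernel determines the best possible order, and that the projection only restores the constraint.

However, the projected method has parameters with no linear counterpart. If $\nu_j$ is a short normal vector at $f(x_j)$, then $\cP_\cN(f(x_j)+\nu_j)=f(x_j)$. We may therefore interpolate the shifted data $f(x_j)+\nu_j$ and still obtain an interpolant of $f$ after projecting. Moreover, as discussed in \cite[Section 4.2]{FW}, the isometric embedding of $\cN$ is ours to choose. How far can these two choices raise the order if the kernel stays fixed? We are not aware of earlier work on this question.

We show that they can raise it arbitrarily far. Consider a Mat\'ern kernel with $\sigma>\max\{1,\dim\cM/2\}$ and an odd number $k$. We write down isometric embeddings $\iota_t$ of $\cN$ into a space of dimension $\ell+2(k+1)(2\ell-1)$. They do not depend on $f$ or $X$, and they converge in $C^2$ to the given embedding as $t\to\infty$. Let $f$ be a $C^\infty$ map with $df(x)\neq0$ for all $x$, which is a generic condition if $\dim\cN\ge2$. For every fixed $t\ge t_0(f)$ and all sufficiently dense quasi-uniform $X$, the projected interpolant of suitably shifted data satisfies
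\[
\|f-I_X^{k,t}f\|_{L_2(\cM)}\le Ch^{2\sigma+k}.
\]
The shifts are obtained from the samples by convex minimization. A variant which does not interpolate exactly has the same order in $L_\infty$.

The mechanism is the following. A kernel expansion $\sum_j\Psi(\cdot,x_j)c_j$ has a singularity at $x_j$ which points in the direction of $c_j$, and these singularities cause the saturation. If $c_j$ is orthogonal to the $k$-th osculating space of the target at $f(x_j)$, then the tangential part of the singularity is weaker by $k$ orders. Only this part matters after the projection. The main work is to show that a given map can be represented with such coefficients without leaving the tubular neighborhood.

Several earlier ideas are related to ours. For spheres, normal shifts are weights, as in rational kernel interpolation \cite{JAE}. Free parameters raise the order in geometric curve interpolation \cite{BHS}, and so does the multiplication of a trial space by further functions in the partition of unity method \cite{MB}. Our embeddings use the spirals of Nash \cite{Nash}, and we discretize integral representations by local polynomial reproduction in the spirit of DeVore and Ron \cite{DR}.

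We proceed as follows. Section \ref{sec:kernels} collects what we need about restricted kernels. In Section \ref{sec:lifts}, a direct and an inverse theorem relate the approximation order to certain lifts of $f$ into the ambient space. Section \ref{sec:main} constructs the embeddings and the lifts and contains the main result, Theorem \ref{thm:main}. Section \ref{sec:examples} treats standard embeddings and maps whose differential vanishes somewhere.

\section{Restricted Mat\'ern kernels}\label{sec:kernels}

All manifolds are smooth, compact, connected, of positive dimension and without boundary. Let $\cM\subseteq\R^d$ have dimension $m$ and intrinsic distance $d_\cM$. We write $|\cdot|$ for Euclidean norms and use them pointwise in the norms of vector-valued functions. Let $\Phi$ be the Mat\'ern function, $\widehat\Phi(\xi)=(1+|\xi|^2)^{-\tau}$, and let $\Psi(x,z)=\Phi(x-z)$ for $x,z\in\cM$. As in \cite[Section 4.2]{FW}, we assume throughout that
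\[
\sigma:=\tau-(d-m)/2>\max\{1,m/2\}.
\]
The native space of $\Psi$ is $H^\sigma(\cM)$, see \cite[Theorem 5]{FuWr}. With $\gamma:=2\sigma-m$, the function $\Phi$ is a multiple of $|x|^{\gamma/2}K_{\gamma/2}(|x|)$. The series of the Bessel function gives
\begin{equation}\label{eq:series}
\Phi(x)=A_1(|x|^2)+\psi(|x|)A_2(|x|^2),\qquad
\psi(r)=\begin{cases}r^\gamma,&\gamma\notin2\N,\\ r^\gamma\log r,&\gamma\in2\N,\end{cases}
\end{equation}
with entire functions $A_1,A_2$ and $A_2(0)\ne0$.

For $X=\{x_1,\dots,x_N\}\subseteq\cM$, let $h=\sup_x\min_jd_\cM(x,x_j)$ and $q_X=\frac12\min_{i\ne j}d_\cM(x_i,x_j)$. We call $X$ quasi-uniform if $h\le c_{qu}q_X$ with a fixed constant $c_{qu}$. For such sets, a packing argument shows
\begin{equation}\label{eq:packing}
N\le Ch^{-m},\qquad \sum_{j=1}^N\bigl(1+d_\cM(x,x_j)/h\bigr)^{-\beta}\le C_\beta\quad\text{for }\beta>m.
\end{equation}
Constants may depend on $c_{qu}$, but not otherwise on $X$. Let $V_X=\spn\{\Psi(\cdot,x_j):1\le j\le N\}$, and let $I_X$ denote interpolation from $V_X$, applied componentwise to vector-valued data. We need a standard stability estimate, compare \cite{DS}.

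\begin{lemma}\label{lem:stab}
Let $X$ be quasi-uniform with $h$ sufficiently small and let $1\le p\le\infty$. Then
\[
\|I_Xy\|_{L_p(\cM)}\le Ch^{-m(1/2-1/p)_+}\max_j|y_j|,\qquad y\in\R^N.
\]
\end{lemma}

\begin{proof}
A sum of disjointly supported bumps of width comparable to $h$ interpolates $y$ and has $H^\sigma$-norm at most $Ch^{m/2-\sigma}|y|$. Since $I_Xy$ minimizes the native norm, it obeys the same bound. We insert this into the sampling inequality \cite[Theorem 3.10]{FW},
\[
\|g\|_{L_p(\cM)}\le C\bigl(h^{\sigma-m(1/2-1/p)_+}\|g\|_{H^\sigma(\cM)}+h^{m/\max\{2,p\}}\|g\|_{\ell_2(X)}\bigr),
\]
and use $|y|\le Ch^{-m/2}\max_j|y_j|$.
\end{proof}

Next we consider the integral operator $Tv(x)=\int_\cM\Psi(x,z)v(z)\,dz$, where $dz$ is the Riemannian volume. Its pseudodifferential nature is known, see \cite{HRW} for results of this kind. We include the short argument.

\begin{proposition}\label{prop:psido}
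The operator $T$ is a pseudodifferential operator of order $-2\sigma$ with principal symbol $c|\xi|^{-2\sigma}$, $c>0$. It is continuously invertible on $C^\infty(\cM)$ and on distributions. Its inverse $L$ satisfies $L\Psi(\cdot,z)=\delta_z$.
\end{proposition}

\begin{proof}
Choose local coordinates $(x',x'')$ on $\R^d$ in which $\cM=\{x''=0\}$ and in which, along $\cM$, the $x''$-directions are orthonormal and normal to $\cM$. In these coordinates, convolution with $\Phi$ has a symbol $a\in S^{-2\tau}$. On $\cM$ it equals $(1+|\xi'|^2+|\xi''|^2)^{-\tau}$ modulo $S^{-2\tau-1}$, where $|\xi'|$ is the Riemannian norm. Restricting the kernel to $\cM\times\cM$ gives the symbol $(2\pi)^{m-d}\int a(x',0,\xi',\xi'')\,d\xi''$. Differentiation under the integral shows that this equals $c(1+|\xi'|^2)^{-\sigma}$ modulo $S^{-2\sigma-1}$. Thus $T$ is elliptic. It is self-adjoint, and it is injective on $C^\infty(\cM)$ because $\widehat\Phi>0$. Hence it is invertible. Finally, $T\delta_z=\Psi(\cdot,z)$.
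\end{proof}

We use three standard facts from the calculus of such operators, see \cite{Shubin}.
\begin{enumerate}
\item[(P1)] If $\theta\in C^\infty(\cM\times\cM)$ satisfies $\theta(x,z)=O(d_\cM(x,z)^r)$ with $r\in\N_0$, then $\theta\Psi$ is the kernel of an operator of order $-2\sigma-r$. If $\theta(x,z)=(\varphi(x)-\varphi(z))^r+O(d_\cM(x,z)^{r+1})$ with $\varphi\in C^\infty(\cM)$, its principal symbol is
\[
c\,\ii^r\,\frac{d^r}{dw^r}\Big|_{w=0}|\xi+w\,d\varphi(x)|^{-2\sigma}.
\]
\item[(P2)] If $b,\varphi\in C^\infty(\cM)$, $\varphi$ is real and $d\varphi\ne0$ on the support of $b$, then $\exp(\ii t\varphi)\,T(\exp(-\ii t\varphi)b)=O(t^{-2\sigma})$ in $C^\infty(\cM)$ as $t\to\infty$.
\item[(P3)] If $A$ is a self-adjoint elliptic matrix operator, then its null space is finite-dimensional and consists of smooth functions. There is a pseudodifferential operator $A^+$ such that $I-AA^+$ is the $L_2$-orthogonal projection onto this null space.
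\end{enumerate}

Finally, we need a local polynomial reproduction. For fixed $K\in\N$ and sufficiently small $h$, there are measurable functions $a_1,\dots,a_N$ on $\cM$ such that $\sum_j|a_j|\le C$, $a_j(x)=0$ if $d_\cM(x,x_j)>Ch$, and
\begin{equation}\label{eq:repro}
\Big|g(x)-\sum_ja_j(x)g(x_j)\Big|\le Ch^K\|g\|_{C^K(B(x,Ch))}.
\end{equation}
They are obtained by applying moving least squares \cite[Chapter 4]{Wendland} in finitely many charts to a maximal $h$-separated subset of $X$. In particular, $X$ need not be quasi-uniform.

\begin{lemma}\label{lem:kernel}
Let $G$ be the kernel of a scalar or matrix pseudodifferential operator of order $-\alpha$, where $\alpha>m$, and let $K>\alpha+1$. Then
\[
\Big|G(x,z)-\sum_ja_j(x)G(x_j,z)\Big|\le Ch^{\alpha-m}\bigl(1+d_\cM(x,z)/h\bigr)^{-m-1},\qquad x,z\in\cM.
\]
The same holds if the reproduction is applied in the second variable.
\end{lemma}

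\begin{proof}
A dyadic decomposition of the local symbols \cite[Chapter VI, \S4]{Stein} gives $G=\sum_\lambda G_\lambda$, $\lambda=1,2,4,\dots$, with
\[
|D_x^\beta G_\lambda(x,z)|\le C_\beta\lambda^{m-\alpha+|\beta|}\bigl(1+\lambda d_\cM(x,z)\bigr)^{-m-1}.
\]
Let $W=(1+d_\cM(x,z)/h)^{-m-1}$. This weight changes by a bounded factor if $x$ moves by $Ch$. For $\lambda h\ge1$, the bound $\sum_j|a_j|\le C$ shows that the error for $G_\lambda$ is at most $C\lambda^{m-\alpha}W$. For $\lambda h<1$, it is by \eqref{eq:repro} at most
\[
Ch^K\lambda^{m-\alpha+K}(\lambda h)^{-m-1}W=Ch^{\alpha-m}(\lambda h)^{K-\alpha-1}W.
\]
Both series sum to at most $Ch^{\alpha-m}W$. The last statement follows by transposition.
\end{proof}

\section{Approximation orders of projected kernel expansions}\label{sec:lifts}

In this section the embedding $\cN\subseteq\R^\ell$ is fixed. We study how well a smooth map can be approximated by $\cP_\cN\circ s$ with $s\in V_X^\ell$.

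\subsection{Lifts and a direct theorem}

Let $\hat\delta>0$ be the radius of a uniform tubular neighborhood of $\cN$, that is, a lower bound for its reach. Then $\cP_\cN$ is smooth on $\{w:\dist(w,\cN)<\hat\delta\}$, and $\cP_\cN(p+\nu)=p$ for every normal vector $\nu$ at $p$ with $|\nu|<\hat\delta$. Let $\Pi_p$ be the orthogonal projection onto $T_p\cN$. Only the tangential part of an error survives $\cP_\cN$.

\begin{lemma}\label{lem:proj}
Let $\delta<\hat\delta$. There is a $C>0$ such that, for all $p\in\cN$ and $w\in\R^\ell$,
\begin{align}
|\cP_\cN(w)-p|&\le C|\Pi_p(w-p)|&&\text{if }|w-p|\le\delta,\label{eq:upper}\\
|\Pi_p(w-p)|&\le C|\cP_\cN(w)-p|&&\text{if }\dist(w,\cN)\le\delta.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
In the first case, $w'=w-\Pi_p(w-p)$ satisfies $\cP_\cN(w')=p$. The segment from $w$ to $w'$ stays within distance $\delta$ of $p$, where the derivative of $\cP_\cN$ is uniformly bounded. In the second case, the map $p\mapsto\Pi_p(w-p)$ is Lipschitz continuous on $\cN$, uniformly in $w$, and vanishes at $\cP_\cN(w)$.
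\end{proof}

For $f\in C^\infty(\cM,\cN)$ we write $\Pi(x)=\Pi_{f(x)}$. This is a smooth matrix-valued function on $\cM$, and $\nabla^r\Pi$ denotes its entrywise covariant derivatives.

\begin{definition}
Let $k\in\N_0$. A function $u\in L_\infty(\cM,\R^\ell)$ is a lift of $f$ of order $k$ if
\[
\|u-f\|_{L_\infty(\cM)}<\hat\delta,\qquad \Pi(u-f)=0,\qquad (\nabla^r\Pi)\,Lu=0\quad\text{for }0\le r<k,
\]
where the last equations hold in the sense of distributions.
\end{definition}

The first two conditions imply $\cP_\cN\circ u=f$. For smooth $u$ and $v=Lu$, the third one means that
\begin{equation}\label{eq:vanish}
\Pi(x)v(z)=O(d_\cM(x,z)^k).
\end{equation}

\begin{theorem}\label{thm:direct}
Suppose that $f\in C^\infty(\cM,\cN)$ has a smooth lift $u$ of order $k$, and let $v=Lu$. There are $h_0,C>0$ such that every $X\subseteq\cM$ with $h\le h_0$ has weights $w_j\in\R$ with $|w_j|\le Ch^m$ for which $s=\sum_jw_j\Psi(\cdot,x_j)v(x_j)$ satisfies
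\[
\|s-u\|_{L_\infty(\cM)}\le Ch^{2\sigma},\qquad\|\Pi(s-f)\|_{L_\infty(\cM)}\le Ch^{2\sigma+k}.
\]
In particular, $\cP_\cN\circ s$ is well-defined and $\|f-\cP_\cN\circ s\|_{L_\infty(\cM)}\le Ch^{2\sigma+k}$.
\end{theorem}

\begin{proof}
Choose $K>2\sigma+k+1$ and set $w_j=\int_\cM a_j(z)\,dz$. With $G(x,z)=\Psi(x,z)v(z)$ we have
\[
u(x)-s(x)=\int_\cM\Big(G(x,z)-\sum_ja_j(z)G(x,x_j)\Big)dz.
\]
The kernel $G$ has order $-2\sigma$. By \eqref{eq:vanish} and (P1), the kernel $\Pi(x)G(x,z)$ has order $-2\sigma-k$. Integrating the bound of Lemma \ref{lem:kernel} for these two kernels gives both estimates, since $\Pi u=\Pi f$. The last statement follows from \eqref{eq:upper}.
\end{proof}

\subsection{An inverse theorem}

Lifts are also necessary for a gain, and the gain is limited by the order to which a vector can stay normal along $f$. Let $Z_0=\{c\in\R^\ell:\Pi(x)c=0\text{ for all }x\in\cM\}$.

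\begin{definition}
The contact order of $f\in C^\infty(\cM,\cN)$ is the least $\omega\in\N_0$, if there is one, with the following property: whenever $\nabla^r\Pi(x)c=0$ for $0\le r\le\omega$ at one point $x$, then $c\in Z_0$.
\end{definition}

The contact order is finite if $\cM$, $\cN$ and $f$ are real-analytic. Indeed, at each $x$ finitely many derivatives then determine $c\in Z_0^\perp$. This is an open condition on $x$, and $\cM$ is compact.

\begin{theorem}\label{thm:inverse}
Let $f\in C^\infty(\cM,\cN)$ have finite contact order $\omega$ and let $\delta<\hat\delta$. Consider quasi-uniform sets $X$ and functions $s\in V_X^\ell$ with $\dist(s(x),\cN)\le\delta$ for all $x\in\cM$.
\begin{enumerate}
\item Let $1\le k\le\omega+1$. If $\|f-\cP_\cN\circ s\|_{L_\infty(\cM)}=o(h^{2\sigma+k-1})$ along a sequence of such pairs $(X,s)$ with $h\to0$, then $f$ has a lift of order $k$.
\item If $f$ is not constant, there are $c,h_0>0$ such that $\|f-\cP_\cN\circ s\|_{L_\infty(\cM)}\ge ch^{2\sigma+\omega}$ for all such pairs with $h\le h_0$.
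\end{enumerate}
\end{theorem}

\begin{proof}
Write $s=\sum_j\Psi(\cdot,x_j)c_j$ and $R=\Pi(s-f)$. For $z\in\cM$ and $\eta>0$ set
\[
[c]_{z,\eta}=\sum_{r=0}^\omega\eta^r|\nabla^r\Pi(z)c|,\qquad S=\max_j[c_j]_{x_j,h}.
\]
Fix an integer $K>2\sigma+\omega$. We first show that, for small $h$,
\begin{equation}\label{eq:coeff}
S\le Ch^{-\gamma}\bigl(\|R\|_{L_\infty(\cM)}+h^K\bigr).
\end{equation}
Neither side depends on the $Z_0$-components of the $c_j$, so for this estimate we may assume $c_j\in Z_0^\perp$. By compactness, $\eta^\omega|c|\le C[c]_{z,\eta}$ for $c\in Z_0^\perp$ and bounded $\eta$. For a function $g$ on $\cM$, let $E_{z,\eta}(g)$ be the uniform distance, on the ball $|w|\le1$, of $w\mapsto g(\exp_z(\eta w))$ from the polynomials of degree less than $K$.

We begin with a single term. Let $c\in Z_0^\perp$ and let $p$ be the Taylor polynomial of degree $\omega$ of $w\mapsto\Pi(\exp_z(\eta w))c$. Its norm is comparable to $[c]_{z,\eta}$, and the remainder is at most $C\eta[c]_{z,\eta}$. The function $\rho(w)=|\exp_z(\eta w)-z|$ has a smooth square, and $\rho(w)/\eta\to|w|$ uniformly as $\eta\to0$. Moreover, $\psi(\rho)=\eta^\gamma\psi(\rho/\eta)$, up to the smooth term $\rho^\gamma\log\eta$ if $\gamma\in2\N$. After multiplication by $\Pi c$, the smooth terms arising from \eqref{eq:series} differ from polynomials of degree less than $K$ by $O(\eta^K|\log\eta|\,|c|)=o(\eta^\gamma)[c]_{z,\eta}$. Hence, modulo such polynomials, $\Psi(\cdot,z)\Pi c$ equals
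\[
\eta^\gamma A_2(0)\psi(|w|)p(w)+o(\eta^\gamma)[c]_{z,\eta},
\]
uniformly in $z$ and $c$. If $p\ne0$, then $\psi(|w|)p(w)$ is not smooth at the origin and hence not a polynomial. The equivalence of norms on the polynomials of degree at most $\omega$ now gives a $c_0>0$ with
\begin{equation}\label{eq:own}
E_{z,\eta}(\Psi(\cdot,z)\Pi c)\ge c_0\eta^\gamma[c]_{z,\eta}\qquad\text{for all small }\eta.
\end{equation}

Choose $j$ with $[c_j]_{x_j,h}=S$ and let $\eta=\varepsilon h\le q_X$ with $\varepsilon\le1$. For $i\ne j$ put $\rho_i=d_\cM(x_i,x_j)$. We use normal coordinates on $B(x_j,\eta)$. Taylor expansion at $x_i$ shows that, on this ball,
\[
|D^\beta(\Pi c_i)|\le C\rho_i^{-|\beta|}[c_i]_{x_i,\rho_i}\le C\rho_i^{\omega-|\beta|}h^{-\omega}S,\qquad|\beta|\le K.
\]
These derivatives are also bounded by $C|c_i|\le Ch^{-\omega}S$. By \eqref{eq:series}, $|D^\beta\Psi(\cdot,x_i)|$ is at most $C\rho_i^{\gamma-|\beta|}$ if $|\beta|>\gamma$, and at most $C\rho_i^{-1}$ otherwise. As $K-\gamma-\omega>m\ge1$, the product rule bounds the derivatives of order $K$ of $\Psi(\cdot,x_i)\Pi c_i$ by $C\rho_i^{\gamma+\omega-K}h^{-\omega}S$. By \eqref{eq:packing}, the sum over $i\ne j$ is at most $Ch^{\gamma-K}S$. We apply $E_{x_j,\eta}$ to the identity
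\[
\Psi(\cdot,x_j)\Pi c_j=R+\Pi f-\sum_{i\ne j}\Psi(\cdot,x_i)\Pi c_i
\]
and obtain from \eqref{eq:own}
\[
c_0\varepsilon^{\gamma+\omega}h^\gamma S\le\|R\|_{L_\infty(\cM)}+Ch^K+C\varepsilon^Kh^\gamma S.
\]
A small fixed $\varepsilon$ yields \eqref{eq:coeff}.

In the situation of the first statement, \eqref{eq:lower} and \eqref{eq:coeff} give $S=o(h^{m+k-1})$. Hence $\max_j|\nabla^r\Pi(x_j)c_j|=o(h^m)$ for $r<k$. Since $Ls=\sum_jc_j\delta_{x_j}$ and $N\le Ch^{-m}$, the measures $(\nabla^r\Pi)Ls$ tend to zero in total variation. Moreover, $\|s-f\|_{L_\infty(\cM)}\le\delta+o(1)$ and $R\to0$. Thus a subsequence of the functions $s$ has a weak-$*$ limit in $L_\infty$, and this limit is a lift of order $k$.

If the second statement fails, the first one gives a lift $u$ of order $\omega+1$. The map $c\mapsto(\nabla^r\Pi(x)c)_{r\le\omega}$ on $Z_0^\perp$ has a left inverse which is smooth in $x$. Therefore $Lu$, and hence $u$, takes values in $Z_0$. It follows that $\Pi f=\Pi u=0$. Choose $x_0$ such that $c=u(x_0)$ lies in $Z_0$ and has the unique closest point $f(x_0)$. Then $\Pi(x)(c-f(x))=0$ for all $x$, so $|c-f(x)|$ is constant on $\cM$. Every $f(x)$ is thus a closest point to $c$, and $f$ is constant.
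\end{proof}

With the identity matrix in place of $\Pi$ and $\omega=0$, the proof of \eqref{eq:coeff} also gives linear saturation in our setting. A smooth function $g$ which is approximated uniformly from $V_X$ with error $o(h^{2\sigma})$, along quasi-uniform sets, satisfies $Lg=0$ and so vanishes.

\section{Learning of manifold-to-manifold maps with high order}\label{sec:main}

By Theorem \ref{thm:inverse}, a large gain requires an embedding with a large contact order. Throughout this section we fix $Q\in\N$ and set $k=2Q-1$.

\subsection{Spiral embeddings}

Choose a set $\cE$ of $2\ell-1$ vectors in $\R^\ell$, any $\ell$ of which are linearly independent. After multiplying them by $(\sum_eee^\tr)^{-1/2}$, we may assume that $\sum_{e\in\cE}ee^\tr=I$. A linear hyperplane contains at most $\ell-1$ of these vectors, so the remaining ones span $\R^\ell$.

\begin{definition}
For $y\in\R^\ell$ let
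\[
\Gamma(y)=\frac1{\sqrt Q}\Big(\frac{\cos(\mu\,e\cdot y)}{\mu},\frac{\sin(\mu\,e\cdot y)}{\mu}\Big)_{e\in\cE,\ 1\le\mu\le Q}.
\]
For $t\ge2$ let $\alpha_t=(1-2t^{-2\sigma})^{1/2}$ and $\ell'=\ell+4Q(2\ell-1)$. The spiral embedding $\iota_t:\R^\ell\to\R^{\ell'}$ is
\[
\iota_t(y)=\bigl(\alpha_ty,\ t^{-\sigma}\Gamma(y),\ t^{-\sigma-1}\Gamma(ty)\bigr).
\]
We write $\cN_t=\iota_t(\cN)$.
\end{definition}

\begin{lemma}\label{lem:embedding}
The map $\iota_t$ is an isometric embedding with $|\iota_t(y)-\iota_t(y')|\ge\alpha_t|y-y'|$ and
\begin{equation}\label{eq:radial}
D\iota_t(y)^\tr\iota_t(y)=\alpha_t^2y.
\end{equation}
As $t\to\infty$, it converges to $y\mapsto(y,0,0)$ in $C^2$ on bounded sets, and $\cN_t$ has a uniform tubular neighborhood whose radius tends to $\hat\delta$.
\end{lemma}

\begin{proof}
We have $D\Gamma^\tr D\Gamma=\sum_eee^\tr=I$ and hence $D\iota_t^\tr D\iota_t=I$. The lower Lipschitz bound comes from the first block. Since $|\Gamma|$ is constant, differentiating $|\iota_t|^2/2$ gives \eqref{eq:radial}. The second derivatives of $\iota_t$ are $O(t^{1-\sigma})$, and $\sigma>1$ gives the convergence. By \cite[Theorem 4.18]{Federer}, the reach of $\cN$ is at least $\hat\delta$ if and only if $\dist(p'-p,T_p\cN)\le|p'-p|^2/(2\hat\delta)$ for all $p,p'\in\cN$. Taylor's formula yields
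\[
\dist\bigl(\iota_t(p')-\iota_t(p),T_{\iota_t(p)}\cN_t\bigr)\le\Big(\frac1{2\hat\delta}+Ct^{1-\sigma}\Big)\alpha_t^{-2}|\iota_t(p')-\iota_t(p)|^2,
\]
and the same criterion applies to $\cN_t$.
\end{proof}

Our coefficients will lie in the orthogonal complements of the $k$-th osculating spaces,
\[
Z_t(y)=\{c\in\R^{\ell'}:c\cdot D^\beta\iota_t(y)=0\text{ for }1\le|\beta|\le k\}.
\]
Equivalently, $c\in Z_t(y')$ if and only if $D\iota_t(y)^\tr c=O(|y-y'|^k)$. A translation of $y$ rotates each pair of trigonometric coordinates. Hence $Z_t(y)$ is the image of $Z_t(0)$ under an orthogonal matrix which is smooth in $y$, and the orthogonal projection $\Theta(y)$ onto $Z_t(y)$ is smooth.

For $f\in C^\infty(\cM,\cN)$ let $f_t=\iota_t\circ f$. In the rest of this section, $\Pi(x)$ is the projection onto $T_{f_t(x)}\cN_t$. This space lies in the range of the isometry $D\iota_t(f(x))$, so that
\begin{equation}\label{eq:PiTheta}
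\Pi(x)\Theta(f(z))=O(d_\cM(x,z)^k).
\end{equation}

\subsection{Construction of lifts}

Assume that $df(x)\ne0$ for all $x\in\cM$, and put $\varphi_e=e\cdot f$. The vectors $e$ with $d\varphi_e(x)=0$ lie in a hyperplane. Therefore
\begin{equation}\label{eq:span}
\spn\{e\in\cE:d\varphi_e(x)\ne0\}=\R^\ell,\qquad x\in\cM.
\end{equation}
The two spirals in $\iota_t$ have different tasks. The fast one produces an approximate lift, and the slow one removes the remaining defect up to a finite-dimensional space. We start with the slow one and use the trigonometric polynomials
\[
p_k(w)=(2-2\cos w)^{Q-1}\sin w,\qquad p_{k+1}(w)=(2-2\cos w)^Q.
\]
Both have degree $Q$ and satisfy $p_r(w)=w^r+O(w^{r+1})$. For a family $b=(b_{e,r})$ of smooth real functions on $\cM$, we set
\[
\cA b(x)=\sum_{e\in\cE}\sum_{r=k}^{k+1}e\int_\cM\Psi(x,z)\,p_r\bigl(\varphi_e(x)-\varphi_e(z)\bigr)\,b_{e,r}(z)\,dz.
\]

\begin{lemma}\label{lem:elliptic}
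There are a continuous linear map $\cB:C^\infty(\cM,\R^\ell)\to C^\infty(\cM)^{2|\cE|}$ and an $L_2$-orthogonal projection $\cF$ onto a finite-dimensional space $F\subseteq C^\infty(\cM,\R^\ell)$ such that $\cA\cB=I-\cF$.
\end{lemma}

\begin{proof}
By (P1), the term with index $(e,r)$ has order $-2\sigma-r$ and principal symbol $c\,\ii^rg^{(r)}(0)\,e$, where
\[
g=P^{-\sigma},\qquad P(w)=|\xi+w\,d\varphi_e(x)|^2,\qquad\xi\ne0.
\]
Differentiating $Pg'+\sigma P'g=0$ a total of $r\ge1$ times gives the Gegenbauer recurrence
\[
Pg^{(r+1)}+(r+\sigma)P'g^{(r)}+\tfrac r2(r-1+2\sigma)P''g^{(r-1)}=0.
\]
Suppose that $d\varphi_e(x)\ne0$, so that $P''>0$. If $g^{(k)}(0)=g^{(k+1)}(0)=0$, downward induction would give $g(0)=0$, which is false. Hence one of the two symbols belonging to $e$ is a nonzero multiple of $e$.

Let $\Lambda$ be the diagonal operator which applies $(1-\Delta_\cM)^{\sigma+r/2}$ to $b_{e,r}$. By \eqref{eq:span}, the operator $\cA_0=\cA\Lambda$ of order zero has a surjective principal symbol. Thus $\cA_0\cA_0^*$ is elliptic and self-adjoint. By (P3) we may take $\cB=\Lambda\cA_0^*(\cA_0\cA_0^*)^+$, and $F$ is the null space of $\cA_0\cA_0^*$. Since $\cA$ and $\cF$ are real, we may replace $\cB$ by its real part.
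\end{proof}

Note that $\cA$, $\cB$ and $\cF$ do not depend on $t$.

\begin{theorem}\label{thm:lift}
Let $f\in C^\infty(\cM,\cN)$ satisfy $df(x)\ne0$ for all $x$. For every sufficiently large $t$ there is a $u\in C^\infty(\cM,\R^{\ell'})$ with
\[
\|u-f_t\|_{L_\infty(\cM)}\le Ct^{-\sigma},\qquad\Pi(u-f_t)=0,\qquad Lu(z)\in Z_t(f(z))\quad\text{for all }z\in\cM,
\]
where $C$ is independent of $t$. In particular, for large $t$ the map $f_t$ has a smooth lift of order $k$.
\end{theorem}

\begin{proof}
For $c=(c^0,c^1,c^2)\in\R^{\ell'}$ we have
\[
D\iota_t(y)^\tr c=\alpha_tc^0+t^{-\sigma}D\Gamma(y)^\tr c^1+t^{-\sigma}(D\Gamma)(ty)^\tr c^2.
\]
Let $p$ be a real trigonometric polynomial of degree at most $Q$ with mean value $\bar p$. Let $e\in\cE$ and $\kappa\in\{1,t\}$. The addition theorems provide vectors $c_{p,e,\kappa}(y')\in\R^{\ell'}$ with
\begin{equation}\label{eq:ridge}
D\iota_t(y)^\tr c_{p,e,\kappa}(y')=p\bigl(\kappa\,e\cdot(y-y')\bigr)\,e,\qquad y,y'\in\R^\ell.
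\end{equation}
The first block of $c_{p,e,\kappa}(y')$ is $\alpha_t^{-1}\bar p\,e$. Each other entry is $t^\sigma$ times a linear combination of the functions $\exp(\ii\mu\kappa\,e\cdot y')$, $1\le|\mu|\le Q$, with coefficients independent of $t$. If $p(w)=O(w^k)$, then $c_{p,e,\kappa}(y')\in Z_t(y')$.

By \eqref{eq:span} and a partition of unity, there are smooth functions $\chi_e:\cM\to\R^\ell$ with $\sum_ee\chi_e^\tr=I$ and with $d\varphi_e\ne0$ on the support of $\chi_e$. Let $p_*=p_{k+1}/\bar p_{k+1}$, which has mean value one. For $g\in C^\infty(\cM,\R^\ell)$ and a family $b$ as above, we make the ansatz $u=Tv$ with
\begin{equation}\label{eq:ansatz}
v(z)=\sum_e(\chi_e\cdot Lg)(z)\,c_{p_*,e,t}(f(z))+\sum_{e,r}b_{e,r}(z)\,c_{p_r,e,1}(f(z)).
\end{equation}
Then $Lu(z)=v(z)\in Z_t(f(z))$ for every choice of $g$ and $b$. By \eqref{eq:ridge}, $D\iota_t(f)^\tr u=\cH_tg+\cA b$, where
\[
\cH_tg=\sum_ee\sum_{|\mu|\le Q}\widehat{p_*}(\mu)\exp(\ii t\mu\varphi_e)\,T\bigl(\exp(-\ii t\mu\varphi_e)\,\chi_e\cdot Lg\bigr).
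\]
In view of \eqref{eq:radial}, the condition $\Pi(u-f_t)=0$ follows if we solve
\begin{equation}\label{eq:solve}
\cH_tg+\cA b=\alpha_t^2f.
\end{equation}

The terms with $\mu=0$ in $\cH_tg$ add up to $TLg=g$, and (P2) applies to all other terms. Hence
\begin{equation}\label{eq:average}
\cH_tg=g+O(t^{-2\sigma})\quad\text{in }C^\infty(\cM,\R^\ell).
\end{equation}
By linearity, this holds uniformly for $g$ in bounded subsets of the finite-dimensional space $\R f+F$. In particular, $\cF\cH_t:F\to F$ tends to the identity. For large $t$ there is thus a $g'\in F$ with
\[
\cF\cH_tg'=\alpha_t^2\cF(f-\cH_tf),\qquad g'=O(t^{-2\sigma}).
\]
We take $g=\alpha_t^2f+g'$. The defect $\alpha_t^2f-\cH_tg$ is annihilated by $\cF$, and by \eqref{eq:average} it is $O(t^{-2\sigma})$ in $C^\infty$. By Lemma \ref{lem:elliptic}, $b=\cB(\alpha_t^2f-\cH_tg)$ solves \eqref{eq:solve}, and $b=O(t^{-2\sigma})$ in $C^\infty$.

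It remains to estimate $u-f_t$. By \eqref{eq:ansatz}, the first block of $u$ is
\[
\alpha_t^{-1}\Big(g+\sum_{e,r}\bar p_r\,e\,Tb_{e,r}\Big)=\alpha_tf+O(t^{-2\sigma}).
\]
The other entries of $u$ are fixed linear combinations of the functions
\[
t^\sigma T\bigl(\exp(\ii\mu\varphi_e)\,b_{e,r}\bigr)\quad\text{and}\quad t^\sigma T\bigl(\exp(\ii t\mu\varphi_e)\,\chi_e\cdot Lg\bigr),\qquad1\le|\mu|\le Q.
\]
The former are $O(t^{-\sigma})$ by the bound on $b$, and the latter are $O(t^{-\sigma})$ by (P2). The corresponding entries of $f_t$ are $O(t^{-\sigma})$ as well. Finally, Lemma \ref{lem:embedding} and \eqref{eq:PiTheta} show that $u$ is a lift of order $k$ for large $t$.
\end{proof}

\subsection{Computing the shifts from the data}

Theorems \ref{thm:direct} and \ref{thm:lift} already give approximants of order $2\sigma+k$ on arbitrary sets $X$. Their construction uses all of $f$. We now show that the samples suffice.

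\begin{definition}\label{def:method}
Given $f(x_1),\dots,f(x_N)\in\cN$, let $y_j=\iota_t(f(x_j))$ and let $\Pi_j$ be the orthogonal projection onto $T_{y_j}\cN_t$. Among all $s=\sum_j\Psi(\cdot,x_j)c_j$ with
\[
c_j\in Z_t(f(x_j)),\qquad|s(x_j)-y_j|\le\hat\delta/2,\qquad1\le j\le N,
\]
let $s^*$ minimize
\[
J(s)=\max_j|\Pi_j(s(x_j)-y_j)|+h^{2\sigma+k-m}\max_j|c_j|.
\]
With the normal shifts $\nu_j=(I-\Pi_j)(s^*(x_j)-y_j)$, we define
\[
A_X^{k,t}f=\iota_t^{-1}\circ\cP_{\cN_t}\circ s^*,\qquad
I_X^{k,t}f=\iota_t^{-1}\circ\cP_{\cN_t}\circ I_X(y+\nu).
\]
\end{definition}

This is a second-order cone program with $O(N)$ unknowns. It involves no derivatives of $f$.

\begin{theorem}\label{thm:main}
Let $\Psi$ be a restricted Mat\'ern kernel with $\sigma>\max\{1,m/2\}$, let $k$ be odd and let $1\le p\le\infty$. Let $f\in C^\infty(\cM,\cN)$ satisfy $df(x)\ne0$ for all $x\in\cM$. Then there is a $t_0$, depending on $f$, such that for every $t\ge t_0$ there are $h_0,C>0$, depending on $f$ and $t$, with the following property. For all quasi-uniform $X\subseteq\cM$ with $h\le h_0$, the problem in Definition \ref{def:method} has a minimizer. For every minimizer, the following statements hold.
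\begin{enumerate}
\item The map $A_X^{k,t}f:\cM\to\cN$ is well-defined and
\[
\|f-A_X^{k,t}f\|_{L_\infty(\cM)}\le Ch^{2\sigma+k}.
\]
\item The map $I_X^{k,t}f:\cM\to\cN$ is well-defined, agrees with $f$ on $X$ and satisfies
\[
\|f-I_X^{k,t}f\|_{L_p(\cM)}\le Ch^{2\sigma+k-m(1/2-1/p)_+}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $t_0$ such that, for $t\ge t_0$, the manifold $\cN_t$ has a uniform tubular neighborhood of radius $7\hat\delta/8$ and the lift from Theorem \ref{thm:lift} exists and satisfies $\|u-f_t\|_{L_\infty(\cM)}\le\hat\delta/4$. Fix such a $t$. The function $s$ from Theorem \ref{thm:direct} has the coefficients $w_jLu(x_j)\in Z_t(f(x_j))$, which are $O(h^m)$. For small $h$ it is admissible and satisfies $J(s)\le Ch^{2\sigma+k}$. The admissible set is closed and $J$ is coercive, so a minimizer $s^*$ exists. Its coefficients $c_j$ and its tangential residual $R=\Pi(s^*-f_t)$ satisfy
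\begin{equation}\label{eq:minimizer}
\max_j|R(x_j)|\le Ch^{2\sigma+k},\qquad\max_j|c_j|\le Ch^m.
\end{equation}
By \eqref{eq:packing}, $\sum_j|c_j|\le C$. As $\Psi$ is uniformly continuous, the functions $s^*$ have a common modulus of continuity. The constraints at the data sites therefore give $\|s^*-f_t\|_{L_\infty(\cM)}\le5\hat\delta/8$ for small $h$.

Since $c_j=\Theta(f(x_j))c_j$, we can write
\[
R=\sum_jG(\cdot,x_j)c_j-\Pi f_t,\qquad G(x,z)=\Psi(x,z)\Pi(x)\Theta(f(z)).
\]
By \eqref{eq:PiTheta} and (P1), $G$ has order $-2\sigma-k$, and $\Pi f_t$ is smooth. With $K>2\sigma+k+1$, Lemma \ref{lem:kernel} and \eqref{eq:repro} yield
\[
\Big|R(x)-\sum_ia_i(x)R(x_i)\Big|\le Ch^{2\sigma+k-m}\sum_j|c_j|\bigl(1+d_\cM(x,x_j)/h\bigr)^{-m-1}+Ch^K.
\]
Together with \eqref{eq:packing} and \eqref{eq:minimizer}, this shows $\|R\|_{L_\infty(\cM)}\le Ch^{2\sigma+k}$. The first statement follows from \eqref{eq:upper}, because $\iota_t^{-1}$ is Lipschitz continuous.

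For the second statement, note that $y_j+\nu_j=s^*(x_j)-R(x_j)$ and hence $I_X(y+\nu)=s^*-I_XR$. Lemma \ref{lem:stab} and \eqref{eq:minimizer} give
\[
\|I_XR\|_{L_p(\cM)}\le Ch^{2\sigma+k-m(1/2-1/p)_+}.
\]
The case $p=\infty$ of this bound shows that $|I_X(y+\nu)-f_t|\le3\hat\delta/4$ on $\cM$ for small $h$. Thus $I_X^{k,t}f$ is well-defined, and \eqref{eq:upper} bounds its error pointwise by $C(|R|+|I_XR|)$. It interpolates $f$, since $\nu_j$ is normal at $y_j$ and $|\nu_j|\le\hat\delta/2$.
\end{proof}

We add some remarks on the scope of this result. The condition on $f$ only requires $df$ to have rank at least one. If $\dim\cN\ge2$, the equation $df(x)=0$ has codimension $m\dim\cN>m$. By Thom's transversality theorem, the result then applies to an open and dense subset of $C^\infty(\cM,\cN)$.

For the first statement, quasi-uniformity is no real restriction, since $X$ can be replaced by a maximal $h$-separated subset. By Lemma \ref{lem:embedding}, the gain also costs asymptotically nothing in the radius of the tubular neighborhood, whose importance is stressed in \cite{FW}.

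The price lies elsewhere. The ambient dimension grows linearly in $k$, and $\cP_{\cN_t}$ has in general to be computed iteratively. We have not quantified $t_0$, $h_0$ or $C$, so the theorem is an asymptotic statement and makes no claim about performance at a given sample size. The proofs also use that $\Psi$ is smooth off the diagonal. They do not cover the compactly supported kernels used in the experiments of \cite{FW}.

\section{Examples}\label{sec:examples}

\subsection{Standard embeddings}

Let $\cN$ be the unit sphere in $\R^\ell$, so that $\hat\delta=1$ and $\Pi c=c-(c\cdot f)f$. If $\Pi(x)c=0$, then $c=\lambda f(x)$ and $\nabla\Pi(x)c=-\lambda\,df(x)$. Hence every smooth map with nowhere vanishing differential has contact order one. By Theorem \ref{thm:inverse}, no choice of $s$ within a fixed distance $\delta<1$ of the sphere gives a uniform error $o(h^{2\sigma+1})$ on quasi-uniform sets. For $k>1$, the change of embedding in Theorem \ref{thm:main} is therefore necessary.

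The same bound holds for local diffeomorphisms onto the projective plane $\{yy^\tr:y\in S^2\}$, which is the target in the crystallographic example of \cite{FW}. Indeed, if the gradient and the Hessian of $y\mapsto y^\tr By$ on $S^2$ vanish at one point, then the symmetric matrix $B$ is a multiple of the identity and so lies in $Z_0$.

The single order which remains possible for a standard embedding does occur.

\begin{proposition}
Let $\cM=\cN=S^1\subseteq\R^2$. Every $f$ in a $C^\infty$-neighborhood of the identity has a smooth lift of order one with $\|u-f\|_{L_\infty(S^1)}<1/2$. For such $f$ and sufficiently dense quasi-uniform $X$,
\[
ch^{2\sigma+1}\le\inf\bigl\{\|f-s/|s|\|_{L_\infty(S^1)}:s\in V_X^2,\ \tfrac12\le|s|\le\tfrac32\bigr\}\le Ch^{2\sigma+1}.
\]
\end{proposition}

\begin{proof}
We use angles as coordinates, write $f=(\cos\theta,\sin\theta)$ and seek $u=T(bf)$ with a real function $b$. Then $\Pi Lu=0$, and $\Pi(u-f)=0$ is equivalent to
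\[
\cA_\theta b(x):=\int_0^{2\pi}\Psi(x,z)\sin\bigl(\theta(x)-\theta(z)\bigr)b(z)\,dz=0.
\]
The operator $\cA_\theta$ is real and skew-adjoint. By (P1), it is elliptic of order $-2\sigma-1$ if $\theta'>0$. With $\Lambda=(1-\Delta)^{(2\sigma+1)/4}$, the operator $S_\theta=\ii\Lambda\cA_\theta\Lambda$ is a bounded self-adjoint Fredholm operator on $L_2$. It depends continuously on $f\in C^\infty$ in the operator norm.

The Mat\'ern function is a positive mixture of Gaussians $\exp(-\beta|\cdot|^2)$. On $S^1$ these have the Fourier coefficients $\exp(-2\beta)I_{|n|}(2\beta)$, and the modified Bessel functions decrease strictly in $|n|$. Hence so do the eigenvalues $\lambda_n$ of $T$. For $\theta(x)=x$, the operator $\cA_\theta$ is the Fourier multiplier $(\lambda_{n-1}-\lambda_{n+1})/(2\ii)$, which vanishes only at $n=0$. Thus zero is a simple isolated eigenvalue of $S_\theta$, with the constants as eigenfunctions.

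For nearby $f$, the operator $S_\theta$ has exactly one eigenvalue near zero, and it is simple. Complex conjugation shows that the spectrum is symmetric about zero, so this eigenvalue is zero. We obtain a real solution $b$ of $\cA_\theta b=0$ which is close to the constant $1/\lambda_1$ in $H^{-\sigma-1/2}$, and which is smooth by ellipticity. For the identity, $T(f/\lambda_1)=f$. Hence $u=T(bf)$ is close to $f$ in $H^{\sigma-1/2}$, and so uniformly, because $\sigma>1$. The two bounds follow from Theorems \ref{thm:direct} and \ref{thm:inverse}.
\end{proof}

\subsection{Maps whose differential vanishes}

Theorem \ref{thm:main} needs some assumption on $df$. Let $f\equiv y_0$, where the vector $y_0$ is not orthogonal to $T_{y_0}\cN$. Then $\Pi$ is constant and $f_t$ has contact order zero. A lift of order one would satisfy $L(\Pi u)=0$ and hence $\Pi f_t=\Pi u=0$, which contradicts \eqref{eq:radial}. By Theorem \ref{thm:inverse}, the uniform order $2\sigma$ cannot be exceeded for this map, whatever $t$ is.

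The assumption can be removed if one is willing to enlarge the target. For any $f\in C^\infty(\cM,\cN)$, the graph map $x\mapsto(x,f(x))$ is an immersion into $\cM\times\cN\subseteq\R^{d+\ell}$, and its values on $X$ are known. Applying Theorem \ref{thm:main} to this map and keeping the second component gives an $\cN$-valued interpolant of $f$ with $L_2$-order $2\sigma+k$.

\begin{thebibliography}{99}
\bibitem{BHS} C. de Boor, K. H\"ollig and M. Sabin, High accuracy geometric Hermite interpolation, Comput. Aided Geom. Design 4 (1987).
\bibitem{DS} S. De Marchi and R. Schaback, Stability of kernel-based interpolation, Adv. Comput. Math. 32 (2010).
\bibitem{DR} R. DeVore and A. Ron, Approximation using scattered shifts of a multivariate function, Trans. Amer. Math. Soc. 362 (2010).
\bibitem{Federer} H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959).
\bibitem{FW} D. Fischer and H. Wendland, Kernel-based learning of manifold-to-manifold maps from scattered data, arXiv:2607.02789 (2026).
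\bibitem{FuWr} E. Fuselier and G. B. Wright, Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates, SIAM J. Numer. Anal. 50 (2012).
\bibitem{GL} E. S. Gawlik and M. Leok, Embedding-based interpolation on the special orthogonal group, SIAM J. Sci. Comput. 40 (2018).
\bibitem{GHSS} P. Grohs, H. Hardering, O. Sander and M. Sprecher, Projection-based finite elements for nonlinear function spaces, SIAM J. Numer. Anal. 57 (2019).
\bibitem{HRW} T. Hangelbroek, C. Rieger and G. B. Wright, Kernel approximation beyond the native space -- with applications to approximation on manifolds, arXiv:2606.28564 (2026).
\bibitem{HL} R. Hielscher and L. Lippert, Approximating the derivative of manifold-valued functions, J. Approx. Theory 285 (2023).
\bibitem{JAE} S. Jakobsson, B. Andersson and F. Edelvik, Rational radial basis function interpolation with applications to antenna design, J. Comput. Appl. Math. 233 (2009).
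\bibitem{MB} J. M. Melenk and I. Babu\v ska, The partition of unity finite element method: basic theory and applications, Comput. Methods Appl. Mech. Engrg. 139 (1996).
\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954).
\bibitem{Schaback} R. Schaback, Improved error bounds for scattered data interpolation by radial basis functions, Math. Comp. 68 (1999).
\bibitem{Shubin} M. A. Shubin, Pseudodifferential Operators and Spectral Theory, 2nd ed., Springer, 2001.
\bibitem{Stein} E. M. Stein, Harmonic Analysis, Princeton University Press, 1993.
\bibitem{Wendland} H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.
\bibitem{Wenzel} T. Wenzel, Sharp inverse statements for kernel approximation: Superconvergence and saturation, arXiv:2601.01808 (2026).
\end{thebibliography}

\end{document}
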